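# Limit laws of the winning score in symmetric winner-take-all $N$-player games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games in which $N$ identical players each choose the probability law of their score from a set that does not depend on $N$. The scores are independent, strategies cost nothing, and the highest score takes the whole prize. With no regularity assumption on the set of strategies, we determine all nondegenerate laws to which the winning score of a Nash equilibrium, shifted by a constant $b_N$, can converge. They are the continuous solutions of a single inequality. They form an infinite-dimensional class that contains the Gumbel law, the Gaussian, and the scaling law of Hilhorst and Appert-Rolland. In every case an exact identity gives the growth of $b_N$ in terms of the limit law. We also find the domains of attraction and give a criterion for arbitrary affine normalizations. We then solve the large-$N$ limit of a Brownian race in which each runner adapts his speed to his own progress. If the elimination rate grows superlinearly with speed and its curvature has a finite or infinite limit, that limit alone selects the law of the winning score.

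## 1 Introduction

The largest of $N$ independent samples from a fixed distribution has only three types of limit law, those of Gumbel, Fréchet, and Weibull [1, 2]. If the maximum is shifted but not rescaled, only the Gumbel law remains. This theorem does not apply to the winner of a competition. Competitors choose their distributions, and they take more risk when they have more rivals. In this paper we find what replaces it.

The games that we consider have $N\ge2$ players and the following rules.

1. Player $j$ selects a law $\mu_j$ from a nonempty convex set $\mathcal K$ of probability laws on $[-\infty,\infty)$. The set is the same for all players and all $N$.
2. The scores are drawn independently from these laws. The score $-\infty$ stands for elimination.
3. The highest score, $M_N$, wins. Ties, including ties at $-\infty$, are settled by a fair lottery.
4. Every loser pays one unit to the winner.

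The set $\mathcal K$ may arise from any time-dependent strategies by which a player reacts to his own history. Convexity expresses that he may randomize. The players do not observe one another.

A profile $(\mu_1,\ldots,\mu_N)$ is an *$\varepsilon$-equilibrium* if no unilateral change raises a player's expected gain by more than $\varepsilon$. An *equilibrium sequence* consists of an $\varepsilon_N$-equilibrium for every large $N$, with $\varepsilon_N\to0$. This includes exact Nash equilibria, whether symmetric or not.

Hilhorst and Appert-Rolland [3] solved the case in which a player picks $u\in[0,1]$, is eliminated with probability $u$, and is otherwise ranked by $u$. If we call $-\log(1-u)$ his score, their solution implies that $M_N-\log N$ has the limiting distribution function

$$G_\infty(x)=\min(1,e^x).\tag{1.1}$$

This is not the Gumbel law. They proposed their result as a step towards winner-take-all mean-field games with time-dependent strategies. One therefore wants to know how universal (1.1) is, and what else can occur.

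We will prove that the nondegenerate limits of $M_N-b_N$ along equilibrium sequences are exactly the continuous distribution functions $G$ such that, for some $\beta>0$,

$$\Phi(t)\equiv-\int\log G(x-t)\,dG(x)\ \le\ e^{t/\beta}\qquad\text{for all real }t.\tag{1.2}$$

We denote this class by $\mathcal G_\beta$. The limit $G$ always has a density $g$, and

$$b_{\lfloor cN\rfloor}-b_N\to\beta\log c\quad(c>0),\qquad \frac1\beta=\int\frac{g(x)^2}{G(x)}\,dx.\tag{1.3}$$

Equation (1.3) is a fluctuation-response relation. The fluctuations of the winning score determine how far it rises when the field is enlarged and all players readjust their strategies.

Section 2 contains estimates for finite $N$. Section 3 gives the classification and the domains of attraction. Section 4 treats a race with time-dependent strategies, whose limit laws join (1.1) to the Gumbel law. We first comment on two lines of earlier work.

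### 1.1 Winner-take-all games

The game of Ref. [3] is a many-player silent duel. Other versions were solved by Sakaguchi [4], Henig and O'Neill [5], Presman and Sonin [6], and Alpern and Howard [7]. The formulation by a general convex set of laws is due to Alpern and Howard [8]. They solved several families of such games, extending the fixed-mean case of Bell and Cover [9]. A dynamic example is the gambling contest of Seel and Strack [10]. Whitmeyer [11] has studied existence and first-order conditions when laws carry a convex cost. Our question concerns all sets $\mathcal K$ at once, so we cannot rely on explicit equilibria.

### 1.2 Mean-field games and extremes

Mean-field games [12] with rank-dependent rewards have been solved in several settings [13, 14, 15]. There the limiting reward is a function of a player's quantile. When only the winner is paid, everything is decided among the first few players, whose scores continue to fluctuate as $N\to\infty$.

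Bayraktar and Kolliopoulos [16] began an extreme-value theory for differential games. They assume smooth mean-field costs and a limiting one-player law in a classical domain of attraction, and they recover the classical laws. Here the payoff depends on the maximum itself, and new laws appear. To our knowledge they have not been classified before.

We borrow two ideas. The comparison of different sample sizes through convergence of types comes from the classical theory [2]. Our comparison of two equilibria is a form of the Lasry-Lions monotonicity argument [12], which was applied to rank rewards in Ref. [13].

## 2 Expected gain and the law of the winning score

### 2.1 Gain of a deviating player

To settle ties we attach to every score an independent mark, uniform on $[0,1]$, and order the pairs (score, mark) lexicographically. A real number $x$ is identified with $(x,1)$.

Fix an $\varepsilon$-equilibrium with $\varepsilon\le1$. Let $Z$ be the highest marked score, let $H(z)=P(Z\le z)$, and let $L(z)$ be the mean number of marked scores above $z$. We write $H_N,L_N$ when $N$ varies. Because of the marks, $H$ takes every value in $(0,1)$ and $H(Z)$ is uniform.

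Let $Z_\nu$ be an independent marked score drawn from $\nu\in\mathcal K$. Some player wins with probability at most $1/N$. If he switches to $\nu$, he wins with probability at least $P(Z_\nu>Z)$. His expected gain is $N$ times his winning probability, minus one. Hence

$$P(Z_\nu>Z)\le\frac{1+\varepsilon}{N},\qquad\nu\in\mathcal K.\tag{2.1}$$

We introduce the values of the one-player optimization problem,

$$V(\varphi)=\sup_{\nu\in\mathcal K}\int_{\mathbb R}\varphi\,d\nu,\qquad p(x)=V(\mathbf 1_{(x,\infty)}).$$

Then (2.1) gives

$$NV(\varphi)\le1+\varepsilon\qquad\text{if }\varphi(x)\le H(x-)\text{ for all }x.\tag{2.2}$$

It also gives the Poisson approximation

$$H(z)\le e^{-L(z)}\le H(z)+3N^{-1/3}.\tag{2.3}$$

To see this, let $c_j$ be the probability that player $j$ exceeds $z$. Then $H=\prod(1-c_j)$ and $L=\sum c_j$, so $0\le e^{-L}-H\le\frac12\sum c_j^2$. Put $\delta=N^{-1/3}$. If $H(z)\ge\delta$, then (2.1) yields $c_j\le2/(N\delta)$, and the difference is at most $2\delta$. If $H(z)<\delta$, we compare with a point where $H=\delta$ and find $e^{-L(z)}\le3\delta$.

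Finally, consider a second profile with $N'$ players, whose quantities we denote by primes. Taking for $\nu$ the average of its strategies, we obtain

$$E\,L'(Z)\le(1+\varepsilon)\,N'/N.\tag{2.4}$$

### 2.2 Comparison of two equilibria

**Lemma 1.** *Along an equilibrium sequence, $\sup_x|H_N(x)-H_{N'}(x)|\to0$ whenever $N\to\infty$ and $N'/N\to1$.*

*Proof.* Take $Z,Z'$ independent, and put

$$\eta=3\min(N,N')^{-1/3},\qquad U=H(Z),\qquad \rho=\frac{H'(Z)+\eta}{U+\eta}.$$

By (2.3) and (2.4), used in both directions,

$$-E\log(H'(Z)+\eta)\le1+o(1),\qquad -E\log(H(Z')+\eta)\le1+o(1).$$

Since $E\log(U+\eta)\to-1$, the first bound gives $E\log\rho\ge-o(1)$. Since $Z'\le Z$ implies $H(Z')\le U$, the second gives

$$E\,\frac{H'(Z)}{U+\eta}\le E\int_{H(Z')}^1\frac{du}{u+\eta}\le1+o(1).$$

Also $E[\eta/(U+\eta)]\to0$, so $E\rho\le1+o(1)$. The nonnegative variable $\rho-1-\log\rho$ therefore has vanishing mean, and $H'(Z)-H(Z)\to0$ in probability.

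If $H'(z)\ge H(z)+3\delta$ at some point, then $H'(Z)-H(Z)\ge2\delta$ on the event $H(z)<U<H(z)+\delta$, which has probability $\delta$. The opposite sign is treated in the same way. Hence the convergence is uniform. ∎

## 3 Inequality for the limit law $G$

### 3.1 Derivation of the inequality

Let $T_N(x)=a_Nx+b_N$ with $a_N>0$. Suppose that $H_N\circ T_N$ converges weakly to a nondegenerate distribution function $G$ along an equilibrium sequence.

Khinchin's theorem on convergence of types [2] says that if two affine normalizations $T_N,T'_N$ of one sequence give the same nondegenerate limit, then $T_N^{-1}T'_N$ tends to the identity. By Lemma 1, this applies to $T_N^{-1}T_{N'}$ whenever $N'/N\to1$.

The curves $s\mapsto T_N^{-1}T_{\lfloor Ne^s\rfloor}$ are thus asymptotically equicontinuous on bounded intervals, for a left-invariant Riemannian metric on the affine group. They pass through the identity at $s=0$. By the Arzelà-Ascoli argument, every subsequence has a further subsequence along which they converge locally uniformly to a continuous curve $A_s$. Along it,

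$$H_{\lfloor Ne^s\rfloor}\circ T_N\to G_s\equiv G\circ A_s^{-1}.$$

We apply (2.4) to the games with $n=\lfloor Ne^s\rfloor$ and $n'=\lfloor Ne^{s'}\rfloor$ players. Setting the mark of $Z$ equal to $1$ can only decrease the left-hand side. We may realize $y_N=T_N^{-1}M_n$ so that it converges almost surely to a variable $y$ of law $G_s$. By (2.3) and the right continuity of $G_{s'}$,

$$\liminf L_{n'}(T_Ny_N)\ge-\log G_{s'}(y).$$

Fatou's lemma now gives

$$-\int\log G_{s'}\,dG_s\le e^{s'-s}\qquad\text{for all real }s,s'.\tag{3.1}$$

Suppose that a point $y$ is fixed by all the $A_s$. The left-hand side of (3.1) is then at least $-u\log u$, both for $u=G(y)$ and for $u=G(y-)$. Letting $s'-s\to-\infty$ shows that

$$G(y),\ G(y-)\in\{0,1\}\qquad\text{at a common fixed point }y.\tag{3.2}$$

We deduce that $G$ is continuous. Suppose that it has an atom of mass $m$ at $y$. Lemma 1 implies $\sup|G_s-G_{s'}|\to0$ as $s'\to s$. For $s'$ close to $s$, the law $G_s$ therefore has an atom of mass at least $m/2$ at $A_{s'}y$. There are only finitely many such atoms, so the continuous function $s'\mapsto A_{s'}y$ is locally constant. Thus $y$ is a common fixed point, and (3.2) makes $G$ degenerate, a contradiction.

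### 3.2 Growth of $b_N$ and statement of the classification

Write $\Lambda=-\log G$. For continuous $G$ we have $\Lambda(y)=\int_{x>y}dG(x)/G(x)$ and $\int\Lambda\,dG=1$. For $t>0$ put $\Delta_t(x)=\Lambda(x)-\Lambda(x+t)\ge0$. Fubini's theorem gives

$$\Phi(t)=\int\frac{G(x+t)}{G(x)}\,dG(x)=\int e^{\Delta_t}dG,\qquad\Phi(-t)=1-\int\Delta_t\,dG.\tag{3.3}$$

The first equality holds for negative $t$ as well. Hence $\Phi$ is nondecreasing, $\Phi(0)=1$, and

$$\Phi(t)+\Phi(-t)-2\ \ge\ \tfrac12\int\Delta_t^2\,dG\ \ge\ 0.\tag{3.4}$$

Now let $a_N=1$, so that $A_s$ is a translation by some $b(s)$. For $\tau>0$ set $d=b(s+\tau)-b(s)$. Inequality (3.1) says that $\Phi(d)\le e^\tau$ and $\Phi(-d)\le e^{-\tau}$. Therefore $d>0$, and by (3.4),

$$1-e^{-\tau}\le\Phi(d)-1\le e^\tau-1.$$

Two short intervals on which $b$ has the same increment thus have lengths whose ratio is uniformly close to one. Take any two intervals with equal increments, cut each into $n$ pieces of equal increment, and let $n\to\infty$. We find that the two intervals have the same length. The inverse function of $b$ is therefore affine, and $b(s)=\beta s$ with $\beta>0$. This proves (1.2).

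By (1.2) and (3.4) we have $2-e^{-t/\beta}\le\Phi(t)\le e^{t/\beta}$, so $\Phi'(0)=1/\beta$. Hence $\beta$ does not depend on the subsequence, which proves the first half of (1.3).

The same two inequalities show that $\Delta_t/t$ is bounded in $L^2(dG)$ as $t\downarrow0$. By de la Vallée Poussin's theorem, the singular part of $dG$ is carried by the set where $G'=+\infty$. Fatou's lemma shows that this set is $dG$-null. So $G$ has a density $g$, and $\Delta_t/t\to g/G$ in $L^1(dG)$. The last equality of (3.3) gives $\Phi'(0)=\int g^2/G\,dx$, which is the second half of (1.3).

We have obtained the necessity statements in parts (a) and (b) of our main result.

**Theorem 1.** *Let $G$ be a nondegenerate distribution function on $\mathbb R$. A limit below means a limit in law along some equilibrium sequence of some game obeying rules 1–4.*

*(a) $G$ is a limit of $M_N-b_N$ if and only if $G\in\mathcal G_\beta$ for some $\beta>0$. In that case $G$ has a density and (1.3) holds.*

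*(b) $G$ is a limit of $(M_N-b_N)/a_N$, with $a_N>0$, if and only if it is continuous and satisfies (3.1) for some continuous curve $A_s$ of increasing affine maps.*

*(c) Require in (b) that $a_{\lfloor cN\rfloor}/a_N$ have a positive finite limit, and $(b_{\lfloor cN\rfloor}-b_N)/a_N$ a finite limit, for every $c>0$. Then, up to increasing affine maps, the limits are exactly the laws of*

$$Y,\qquad e^{Y},\qquad -e^{-Y},$$

*where the law of $Y$ lies in some $\mathcal G_\beta$.*

*Each of these limits occurs in a game that has an exact Nash equilibrium for every $N$, and in which all equilibrium sequences have that limit.*

The requirement in (c) holds automatically in the classical theory. When $Y$ is a Gumbel variable, the three forms are the three classical types.

### 3.3 Domains of attraction

For the converse statements we need a test of convergence that does not require us to find the equilibria. Call $\varphi=\sum_{j=1}^k\alpha_j\mathbf 1_{(x_j,\infty)}$, with $\alpha_j\ge0$, a *staircase*, and put

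$$V_N(\varphi)=N\,V(\varphi\circ T_N^{-1}).$$

**Theorem 2.** *Let $G$ be a continuous distribution function. If $H_N\circ T_N\to G$ along one equilibrium sequence, then*

$$\limsup V_N(\varphi)\le1\quad\text{for all staircases }\varphi\le G,\tag{3.5}$$

$$\liminf V_N(\varphi)\ge\int\frac{\varphi}{G}\,dG\quad\text{for all staircases }\varphi.\tag{3.6}$$

*Conversely, (3.5) and (3.6) imply $H_N\circ T_N\to G$ along every equilibrium sequence.*

*Proof.* Averaging over the players gives

$$V_N(\varphi)\ge\sum_j\alpha_jL_N(T_Nx_j).\tag{3.7}$$

If $H_N\circ T_N\to G$, then (2.3) and (3.7) yield (3.6). The convergence is uniform, and the positive values of a staircase are bounded away from zero. So $\varphi\le G$ implies $\varphi(x)\le(1+o(1))H_N(T_Nx-)$ uniformly in $x$, and (2.2) yields (3.5).

Conversely, let $F$ be a right-continuous subsequential limit of $H_N\circ T_N$, possibly defective. Take continuity points $x_1<\dots<x_k$ of $F$, and put $x_{k+1}=\infty$.

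First use the staircase that vanishes up to $x_1$ and equals $G(x_j)$ on $(x_j,x_{j+1}]$. By (3.5), (3.7) and (2.3), we have $-\sum\alpha_j\log F(x_j)\le1$.

Next use the staircase $\varphi$ with the values $F(x_j)$ instead. By (2.2), $V_N(\varphi)\le1+o(1)$ along the subsequence. Then (3.6) gives $\int(\varphi/G)\,dG\le1$.

Letting the grid increase to a dense set, we obtain by monotone convergence

$$-\int\log F\,dG\le1,\qquad\int\frac FG\,dG\le1.$$

With $r=F/G$ this means $\int(r-1-\log r)\,dG\le0$. So $F=G$ almost everywhere for $dG$. Since both functions are monotone and $G$ is continuous, they agree everywhere. ∎

### 3.4 Completing the proof of Theorem 1

Let $G$ be continuous and satisfy (3.1). Put $T_n=A_{\log n}$. For $n=1,2,\ldots$ define a law $\nu_n$ by

$$\nu_n\big((x,\infty)\big)=\frac1n\min\big(-\log G_{\log n}(x),\ \sqrt n\big),$$

with the remaining mass $1-n^{-1/2}$ placed at $-\infty$. Let $\nu_\infty$ be certain elimination, and let $\mathcal K$ consist of all mixtures of these laws.

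Since $\nu_n\to\nu_\infty$ in total variation, the payoffs are continuous functions of the pure strategies $n$ in the compact space $\{1,2,\ldots,\infty\}$. A game with compact metric strategy spaces and continuous payoffs has a mixed Nash equilibrium [17]. So there is an exact equilibrium for every $N$.

For a staircase $\varphi\le G$, Fubini's theorem and (3.1) give

$$\int\varphi\circ T_N^{-1}\,d\nu_n\le\int G_{\log N}\,d\nu_n\le-\frac1n\int\log G_{\log n}\,dG_{\log N}\le\frac1N.$$

This is (3.5). The strategy $\nu_N$ gives $V_N(\varphi)\ge\sum\alpha_j\min(\Lambda(x_j),\sqrt N)$, which implies (3.6). Theorem 2 now proves sufficiency in (b). Choosing $A_sx=x+\beta s$ proves it in (a). Choosing $A_sx=e^{\pm\beta s}x$ proves it for the other two forms in (c).

It remains to prove necessity in (c). There the curves of Section 3.1 converge along the full sequence, so $A_{s+s'}=A_sA_{s'}$. A continuous one-parameter group of affine maps consists either of translations or of dilations about a point $y$. In the second case (3.2) shows that $G$ is carried by one side of $y$. The increasing change of variable $\log(x-y)$, or $-\log(y-x)$, then turns the dilations into translations.

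In either case (3.1) becomes $\Phi(\beta s)\le e^s$ for some real $\beta$. Since $\Phi$ is nondecreasing and $\Phi(0)=1$, we must have $\beta>0$. ∎

### 3.5 Properties of the limit laws

*The finish.* Suppose that $M_N-b_N$ has limit $G\in\mathcal G_\beta$. Finiteness of $\Phi$ forces $G>0$ everywhere. By (2.1), each player exceeds $b_N+x$ with probability $O(1/N)$, and by (2.3), $L_N(b_N+x)\to\Lambda(x)$. The shifted scores therefore converge to a Poisson process of intensity $\lambda=g/G$.

Let $D$ be the winner's margin over the runner-up in this process. Let $n(t)$ be the number of scores within distance $t$ of the top, the winner included. The latter measures the crowding studied for independent samples in Ref. [18]. Conditioning on the top score shows that $P(D>t)=\Phi(-t)$ and $E\,n(t)=\Phi(t)$. Inequality (1.2) is thus equivalent to

$$P(D>t)\le e^{-t/\beta},\qquad E\,n(t)\le e^{t/\beta},\qquad t>0.\tag{3.8}$$

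The Gumbel law gives equality in both. The possible limits are precisely those in which neither the margin of victory nor the mean crowd behind the winner exceeds its classical value.

*Size of the class.* Let $\lambda\ge0$ be any log-concave function that is integrable at $+\infty$ but not at $-\infty$. It is then nonincreasing, so $G(x)=\exp(-\int_x^\infty\lambda)$ is log-concave. Marginals of log-concave functions are log-concave [19], and this applies to $\Phi(t)=\int G(x+t)\lambda(x)\,dx$. A supporting line of $\log\Phi$ at zero gives (1.2).

Every such intensity therefore occurs in some game. The standard Gaussian law is an example, because for it $(\log\lambda)''(x)=-\operatorname{Var}(Y\mid Y\le x)<0$.

*Width of the fluctuations.* If $Y$ has its law in $\mathcal G_\beta$, then

$$\frac{e}{2\pi}\,\beta^2\le\operatorname{Var}Y\le2\beta^2.\tag{3.9}$$

For the upper bound we use $1-G\le\Lambda$ and (3.8):

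$$\operatorname{Var}Y=2\iint_{y<x}G(y)(1-G(x))\,dx\,dy\le2\iint_{y<x}G(y)\Lambda(x)\,dx\,dy=ED^2\le2\beta^2.$$

For the lower bound, Jensen's inequality and (1.3) show that the entropy $1-E\log\lambda(Y)$ is at least $1+\log\beta$. It is also at most $\frac12\log(2\pi e\operatorname{Var}Y)$.

## 4 A race with time-dependent strategies

### 4.1 The race and its limit laws

Each runner starts at the origin and moves during one unit of time according to

$$dX_t=v_t\,dt+dW_t,$$

where $W$ is his own Brownian motion. He chooses an integrable speed $v_t\ge0$ on the basis of his past trajectory and of private randomization. He is eliminated at rate $h(v_t)$, and scores $X_1$ if he survives. Thus

$$V(\varphi)=\sup_v E\Big[\varphi(X_1)\,e^{-\int_0^1h(v_t)dt}\Big].\tag{4.1}$$

We assume that $h\ge0$ is continuous, that it is $C^2$ with $h''>0$ for large $v$, and that

$$h'(v)\to\infty,\qquad h''(v)\to\kappa\in[0,\infty]\qquad(v\to\infty).\tag{4.2}$$

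For large $b$, let $v_b$ be the large root of $v+h'(v)=b$, and put $\theta(b)=h'(v_b)$.

**Theorem 3.** *Under these assumptions the race has an $\varepsilon$-equilibrium for every $N$ and every $\varepsilon>0$. For large $N$ choose $b_N$ with $p(b_N)=1/N$. Along every equilibrium sequence, $\theta(b_N)(M_N-b_N)$ converges in law to*

$$G_q(x)=\big[1+(q-1)e^{-qx}\big]^{-1/(q-1)},\qquad q=1+\frac1\kappa.\tag{4.3}$$

*Here $q=1$ stands for the Gumbel law $\exp(-e^{-x})$, and $q=\infty$ for the law (1.1).*

For $h(v)=cv^r$ there is thus a transition at $r=2$. Every exponent $1<r<2$ gives the law of Hilhorst and Appert-Rolland, and every $r>2$ gives the Gumbel law. At $r=2$ the law varies continuously with $c$. The intensity of the top scores is then the Fermi function $\lambda_q(x)=q/(e^{qx}+q-1)$.

We prove the theorem in the next three subsections, with $T_Nx=b_N+x/\theta(b_N)$.

### 4.2 Probability of passing a distant target

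Write $\theta=\theta(b)$ and $I(b)=\frac12\theta^2+h(v_b)$. Then $I'=\theta$ and $0<\theta'<1$. For large $b$, the function $\theta v-h(v)$ is maximal at $v_b$. The constant speed $v_b$ and the bound $\mathbf 1_{\{X_1>b\}}\le e^{\theta(X_1-b)}$ give, for some $c>0$,

$$c\,\theta^{-1}e^{-I(b)}\le p(b)\le e^{-I(b)}.\tag{4.4}$$

The substitution $W_t\mapsto W_t+bt$ maps the set of controls onto itself. The Cameron-Martin formula therefore gives

$$e^{b^2/2}p(b)=\sup_vE\Big[\mathbf 1_{\{X_1>0\}}\,e^{-\int h(v_t)dt}\,e^{-bW_1}\Big].$$

Hence $\log p(b)+b^2/2$ is convex. In particular $p$ is continuous, and $b_N$ exists.

The one-sided derivatives of a convex function lie between its chord slopes on the two adjacent unit intervals. Estimating these slopes by (4.4), we find $(\log p)'=-\theta+O(\log\theta)$ on $[b-1,b+1]$. Consequently

$$V_N(\mathbf 1_{(x,\infty)})\to e^{-x}.\tag{4.5}$$

We show next that low speeds are irrelevant. Fix a large $R$. Let $\tilde h$ agree with $h$ on $[R,\infty)$, and continue it to $(-\infty,R)$ by its second-order Taylor polynomial at $R$. Let $\tilde V$ be the value (4.1) with $\tilde h$ in place of $h$ and all real speeds allowed.

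For large $b$, every speed $v<R$ falls short of the maximum of $\theta v-h(v)$ by at least $\theta/2$, as comparison with the speed $R+1$ shows. The same is true for $\tilde h$. Fix a staircase $\varphi$ and $\delta>0$. By the exponential bound used in (4.4), trajectories that spend a time greater than $\delta$ at speeds below $R$ contribute $O(\theta e^{-\delta\theta/2})$ to $V_N(\varphi)$ or $\tilde V_N(\varphi)$, uniformly in the control.

For the remaining trajectories we use that there is a constant $C$ with

$$h(\max(v,0))\le\tilde h(v)+C\quad(v<R),\qquad\tilde h(v)\le h(v)+C\quad(0\le v<R).$$

Replacing negative speeds by zero only improves the score. Each of $V_N(\varphi)$ and $\tilde V_N(\varphi)$ is therefore at most $e^{C\delta}$ times the other, plus $o(1)$. Since $V_N(\varphi)$ is bounded by (4.5) and $\delta$ is arbitrary,

$$V_N(\varphi)-\tilde V_N(\varphi)\to0.\tag{4.6}$$

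### 4.3 A superposition inequality

Let $\psi(z)=\frac12z^2+\sup_v[zv-\tilde h(v)]$. Then $\psi''=1+1/\tilde h''$, with $\tilde h''$ evaluated at the maximizing speed. Put $q_-=\inf\psi''$ and $q_+=\sup\psi''$. By (4.2), both tend to $q$ as $R\to\infty$.

Suppose that $\log\varphi$ is smooth and bounded together with its derivatives. The equation

$$w_\tau=\tfrac12w_{xx}+\psi(w_x),\qquad w(0,\cdot)=\log\varphi,\tag{4.7}$$

then has a bounded classical solution for $0\le\tau\le1$, and the comparison principle holds for bounded sub- and supersolutions with bounded gradient. Indeed, the maximum principle bounds $|w_x|$ by its initial supremum, so $\psi$ may be treated as globally Lipschitz. Itô's formula applied to $e^w$ gives the usual verification identity [20]

$$\tilde V(\varphi)=e^{w(1,0)},$$

with the optimal speed determined by $\tilde h'(v_t)=w_x(1-t,X_t)$.

Let $w_1,\ldots,w_k$ be the solutions with data $\varphi_1,\ldots,\varphi_k$. For finite $r\ge1$ put

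$$w=\frac1r\log\sum_je^{rw_j},\qquad\pi_j=e^{r(w_j-w)},\qquad\chi(z)=\psi(z)-\tfrac12rz^2.$$

The weights $\pi_j$ sum to one, and differentiation gives

$$w_\tau-\tfrac12w_{xx}-\psi(w_x)=\sum_j\pi_j\chi(\partial_xw_j)-\chi\Big(\sum_j\pi_j\partial_xw_j\Big).$$

For $r=q_-$ the function $\chi$ is convex, so $w$ is a supersolution of (4.7). Therefore

$$\tilde V\Big(\big(\textstyle\sum_j\varphi_j^r\big)^{1/r}\Big)\le\Big(\sum_j\tilde V(\varphi_j)^r\Big)^{1/r},\qquad r=q_-.\tag{4.8}$$

For $r=q_+<\infty$ it is concave, and the inequality is reversed. The functional $\tilde V$ is continuous under uniform limits and under increasing limits. Both inequalities thus extend to $\varphi_j=c_j\mathbf 1_{(x_j,\infty)}$.

The $r$th power of a staircase is again a staircase. Combining these inequalities with (4.5) and (4.6), we obtain for every staircase

$$S_{q_+}(\varphi)\le\liminf V_N(\varphi)\le\limsup V_N(\varphi)\le S_{q_-}(\varphi),$$

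where

$$S_r(\varphi)=\Big(\int\varphi(x)^r\,re^{-rx}dx\Big)^{1/r},\qquad S_\infty(\varphi)=\sup_x\varphi(x)e^{-x}.$$

When $q_+=\infty$, the lower bound follows directly from (4.5) and the monotonicity of $V$. For a staircase, $S_r(\varphi)$ is continuous in $r\in[1,\infty]$. Letting $R\to\infty$, we conclude that

$$V_N(\varphi)\to S_q(\varphi).\tag{4.9}$$

### 4.4 Completing the proof of Theorem 3

For finite $q$ we have $\lambda_q=G_q'/G_q=G_q^{q-1}qe^{-qx}$. Hence $S_q(G_q)=1$, and Hölder's inequality gives $\int\varphi\lambda_q\,dx\le S_q(\varphi)$. Both facts also hold for $q=\infty$, where $\lambda_\infty=\mathbf 1_{(-\infty,0)}$. Together with (4.9) they give (3.5) and (3.6). Theorem 2 now proves the convergence.

It remains to construct $\varepsilon$-equilibria. For $\mu\in\mathcal K$ and $0<\delta\le\frac12$, let $\mu^\delta$ be obtained by adding to each finite score an independent bonus, uniform on $[0,\delta]$.

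A runner can nearly produce this bonus himself. Given $\ell>0$, choose $R$ with $h\ge2\ell$ on $[R,\infty)$, and let $m$ be the maximum of $h$ on $[0,R+1]$. He adds one unit to his planned speed whenever that speed is below $R$, until he has gained the bonus. If his planned speed satisfies $\int h(v_t)dt\le\ell$, he has a time of at least $\frac12$ in which to do so. The resulting law lies within $e^{-\ell}+m\delta$ of $\mu^\delta$ in total variation. This error can be made arbitrarily small, uniformly in $\mu$.

The finite scores are tight over $\mathcal K$, because $X_1\ge W_1$ and $p(b)\to0$. The family $\{\mu^\delta\}$ is therefore totally bounded in total variation. Nash's theorem, applied to a fine finite net in this family, gives a profile $(\mu_j^\delta)$ from which a deviation to any $\nu^\delta$ gains arbitrarily little. A deviation to $\nu$ does no better than one to $\nu^\delta$. Replacing each $\mu_j^\delta$ by the nearby element of $\mathcal K$ gives the required $\varepsilon$-equilibrium. ∎

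### 4.5 Exact equilibrium at the transition

For $h(v)=\frac12\kappa v^2$, with $0<\kappa<\infty$, we can give an exact Nash equilibrium for every $N$. Now $\psi(z)=\frac12qz^2$, and $e^{qw}$ solves the heat equation. This is a power transformation of the kind used by Zariphopoulou [21]. With $\gamma$ the standard Gaussian density, every strategy $\nu$ satisfies

$$\int_{\mathbb R}\varphi\,d\nu\le\Big(\int\varphi^q\gamma\,dx\Big)^{1/q}\tag{4.10}$$

for the smooth positive data of (4.7). If $\varphi$ is increasing, equality is attained by the nonnegative speed

$$v(t,x)=\frac1{1+\kappa}\,\partial_x\log E\,\varphi(x+W_{1-t})^q.\tag{4.11}$$

Choose $\omega\in(0,1)$ such that

$$\int_\omega^1k(u)^{-1/\kappa}du=1,\qquad k(u)\equiv\frac{Nu^{N-1}-\omega^{N-1}}{1-\omega^{N-1}}.\tag{4.12}$$

This is possible by continuity. The integral tends to zero as $\omega\to1$. As $\omega\to0$, its lower limit exceeds one by Fatou's lemma and Jensen's inequality. Define $F$ and $\varphi$ by

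$$\int_\omega^{F(x)}k(u)^{-1/\kappa}du=\int_{-\infty}^x\gamma(y)\,dy,\qquad\varphi=k\circ F.\tag{4.13}$$

We claim that the speed (4.11), used by all runners, is a Nash equilibrium.

By (4.13), $F'=\varphi^{q-1}\gamma$, and so $\int\varphi^q\gamma\,dx=\int_\omega^1k\,du=1$. Let $\mu$ be the law produced by (4.11). It satisfies (4.10), with equality at $\varphi$. Varying $\varphi$ by smooth functions of compact support shows that $\mu$ has the density $\varphi^{q-1}\gamma=F'$ on $\mathbb R$. Thus $F$ is its distribution function and $\omega$ is its elimination probability.

Against $N-1$ such opponents, a strategy $\nu$ wins with probability

$$\int_{\mathbb R}F^{N-1}d\nu+\frac{\omega^{N-1}}N\,\nu(\{-\infty\})=\frac1N\Big[\omega^{N-1}+(1-\omega^{N-1})\int_{\mathbb R}\varphi\,d\nu\Big].$$

By (4.10) this is at most $1/N$, with equality for $\nu=\mu$. This proves the claim.

As $\kappa\to0$, equation (4.12) forces $k(\omega)\to1$, that is, $\omega\to N^{-1/(N-1)}$. This is exactly the elimination probability found in Ref. [3] for the static game.

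## 5 Conclusion

We have classified the limit laws of the winning score for identical players with independent scores and costless strategies. For shifted scores, the class defined by (1.2) takes the place of the Gumbel law. The shape of the limit depends on the game, whereas the response relation (1.3) and the bounds (3.8) and (3.9) are common to all games that have such a limit.

For Brownian races satisfying (4.2), we have solved the large-$N$ problem with time-dependent strategies and a winner-take-all payoff, a problem of the kind proposed in Ref. [3]. The scaling law of that work governs all such races with $\kappa=0$.

Two questions remain. We have not decided whether curves in Theorem 1(b) that are not one-parameter groups produce laws beyond those of part (c). We have also assumed throughout that the players cannot watch each other. If they can, a deviation changes the behavior of the rivals, and the derivation of (2.1) no longer applies.

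## References

[1] R.A. Fisher and L.H.C. Tippett, *Proc. Cambridge Philos. Soc.* 24 (1928) 180; B. Gnedenko, *Ann. Math.* 44 (1943) 423.

[2] S.I. Resnick, *Extreme Values, Regular Variation, and Point Processes*, Springer, 1987.

[3] H.J. Hilhorst and C. Appert-Rolland, *Mixed-strategy Nash equilibrium for a discontinuous symmetric N-player game*, arXiv:1710.09462.

[4] M. Sakaguchi, *Math. Japon.* 22 (1977/78) 585.

[5] M. Henig and B. O'Neill, *Oper. Res.* 40 (1992) 76.

[6] E. Presman and I. Sonin, *Int. J. Game Theory* 34 (2006) 185.

[7] S. Alpern and J.V. Howard, *A short solution to the many-player silent duel with arbitrary consolation prize*, arXiv:1712.00274.

[8] S. Alpern and J.V. Howard, *Oper. Res.* 65 (2017) 1165.

[9] R.M. Bell and T.M. Cover, *Math. Oper. Res.* 5 (1980) 161.

[10] C. Seel and P. Strack, *J. Econ. Theory* 148 (2013) 2033.

[11] M. Whitmeyer, *Distributional competition*, arXiv:2601.22112.

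[12] J.-M. Lasry and P.-L. Lions, *Jpn. J. Math.* 2 (2007) 229.

[13] E. Bayraktar, J. Cvitanić, and Y. Zhang, *Ann. Appl. Probab.* 29 (2019) 3695.

[14] E. Bayraktar and Y. Zhang, *Terminal ranking games*, arXiv:1906.09628.

[15] M. Nutz and Y. Zhang, *Mean field contest with singularity*, arXiv:2103.04219.

[16] E. Bayraktar and N. Kolliopoulos, *On the mean-field limit of diffusive games through the master equation: $L^\infty$ estimates and extreme value behavior*, arXiv:2410.18869.

[17] I.L. Glicksberg, *Proc. Amer. Math. Soc.* 3 (1952) 170.

[18] S. Sabhapandit and S.N. Majumdar, *Phys. Rev. Lett.* 98 (2007) 140201.

[19] A. Prékopa, *Acta Sci. Math. (Szeged)* 34 (1973) 335.

[20] W.H. Fleming and H.M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[21] T. Zariphopoulou, *Finance Stoch.* 5 (2001) 61.
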